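\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\rev}{rev}

\title{An $\Omega(n\log n\log\log n)$ Decision-Tree Lower Bound for\\ Monge Dynamic Programming with $n$ Rectangle Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen showed that a partition recurrence on $n$ positions, with costs given by a Monge oracle and $r$ weighted rectangles, can be evaluated in $\Oh((n+r)\log^3n)$ time, and asked for a lower bound for one recurrence. For fixed $\varepsilon>0$ and $4\le r\le n^{2-\varepsilon}$, we prove that every randomized algorithm that handles real weights by exact arithmetic and comparisons needs $\Omega(n+r\log r\log\log r)$ steps, even to decide whether the optimum is negative. The bound is unconditional and also holds for a min-plus vector product. With $n$ rectangles, both problems are therefore harder than sorting in this model.

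For polynomially bounded integer weights and $r\le n$, we show that $\Omega(n+r\log r)$ oracle calls are necessary, with no restriction on the other operations. Contiguous partitioning of a graph of maximum degree three needs $\Omega(n\log n)$ calls to a convex penalty oracle.

If the crossing point of two shifted rows can be found in constant time, as for quadratic penalties, we solve the recurrence and the vector product deterministically in $\Oh(n+r\log r\log\log r)$ time. For $r\log r\le n$, this is optimal among arithmetic and comparison algorithms that use such a crossing oracle for a general Monge background and return all minimizing indices.
\end{abstract}

\section{Introduction}

The column minima of a Monge matrix can be found in linear time~\cite{SMAWK}, and so can an optimal contiguous partition with Monge block costs~\cite{Wilber,LS}. Chen~\cite{Chen} extended these algorithms to costs of the form
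\begin{equation}\label{eq:model}
C(k,j)=M(k,j)+\sum_{i=1}^{r}\alpha_i\ind{k\in I_i}\ind{j\in J_i},
\end{equation}
where $M$ is a Monge array given by an oracle, the $I_i$ and $J_i$ are intervals, and the weights $\alpha_i$ are real. Such costs arise when a convex block penalty is combined with rewards for the edges inside each block. Chen's sweep computes a vector product in $\Oh(n\log n+r\log^3n)$ time and an optimal partition in $\Oh((n+r)\log^3n)$ time.

The lower bounds in~\cite{Chen} that depend on $r$ concern matrix products and batches of $n$ vectors. That paper asks for a lower bound for a single recurrence, and whether $\Oh(n+r\operatorname{polylog}n)$ time is attainable. We study how much of the polylogarithmic cost of a rectangle is necessary.

\subsection{Main results}

Logarithms are binary, and $r\ge4$ is an upper bound on the number of rectangles. All lower bounds hold for the expected cost of algorithms with error probability at most $1/3$. Table~\ref{tab:results} summarizes them, and Section~\ref{sec:prelim} defines the model.

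\begin{table}[htbp]
\centering\small
\caption{Bounds for one recurrence. The first three rows also hold for one vector product. Steps are counted in the model of exact arithmetic and comparisons.}
\label{tab:results}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}Xll@{}}
\toprule
\textbf{Setting}&\textbf{Range}&\textbf{Bound}\\
\midrule
Real weights, sign of the optimum (Thm.~\ref{thm:main})&$r\le n^{2-\varepsilon}$&$\Omega(n+r\log r\log\log r)$ steps\\
Real weights, crossing oracle, all witnesses (Thms.~\ref{thm:witness} and~\ref{thm:alg})&$r\log r\le n$&$\Theta(n+r\log r\log\log r)$ steps\\
Polynomial integer weights (Thm.~\ref{thm:integer})&$r\le n$&$\Omega(n+r\log r)$ oracle calls\\
Convex penalty oracle and edge rewards (Cor.~\ref{cor:convex})&degree $\le3$&$\Omega(n\log n)$ oracle calls\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{A lower bound for one recurrence.}
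Theorem~\ref{thm:main} gives the bound $\Omega(n+r\log r\log\log r)$ in the real-weight model of~\cite{Chen}, without a complexity hypothesis. The hard instances share one list of rectangles, all of weight $-1$, and the algorithm may preprocess this list for free. In particular, the polylogarithm in a running time $\Oh(n+r\operatorname{polylog}n)$ cannot be $o(\log n\log\log n)$ in this model.

\paragraph{Integer weights and convex penalties.}
Theorem~\ref{thm:integer} counts only oracle calls and uses polynomially bounded integers, so it applies to the word RAM. Its violated Monge inequalities form a matching between row gaps and column gaps. Thus a recurrence can need $\Omega(n\log n)$ time when the negative-support graph of~\cite{Chen} has treewidth one. Corollary~\ref{cor:convex} realizes the same instances by a convex penalty and edge rewards.

\paragraph{A matching algorithm with a crossing oracle.}
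A crossing oracle reports where one row overtakes another after a given shift. If it takes constant time, Theorem~\ref{thm:alg} gives $\Oh(n+r\log r\log\log r)$ time. Theorem~\ref{thm:witness} shows that this is optimal for computing all minimizing indices when $r\log r\le n$. The algorithm applies to ordered graph modularity. With an entry oracle alone it takes $\Oh((n+r\log r)\log n)$ time, which leaves a gap of $\log n/\log\log n$ to Theorem~\ref{thm:main} at $r=n$.

\subsection{Zero sets and butterfly routes}

Suppose that $C$ is nonnegative and that $M$ satisfies every Monge inequality strictly. Any one zero of $C$ can then be made negative by a small change of $M$, so an algorithm must find and read the zeros. A nonnegative Monge array with strict inequalities has only $\Oh(n)$ zeros, because they lie on a monotone path. With rectangles, two zeros may be out of order if a rectangle corner lies between them. Theorem~\ref{thm:zeros} shows that this condition on pairs is the only obstruction to realizing a zero set.

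We then place many butterfly networks in an $n\times n$ array so that their paths correspond to entries. The networks are interleaved in such a way that $\Oh(n)$ corners suffice for all pairs of disjoint paths. We send sorted lists of columns through the networks, and each node passes one column to both of its children. The lists grow to length $\Theta(\log n)$, so a constant fraction of the $\Theta(n\log n)$ nodes have $\Theta(\log n)$ choices for this column. Each choice can be read from two zeros. An algorithm that finds most zeros must therefore learn $\Omega(n\log n\log\log n)$ bits.

\subsection{Related work}

\paragraph{Matrix searching.}
The closest lower bound that we know is Klawe's $\Omega(n\alpha(n))$ bound~\cite{Klawe} for totally monotone partial matrices whose defined entries are contiguous in each column. Here $\alpha$ is the inverse Ackermann function. Her proof also forces the evaluation of every entry in a superlinear set. For staircase matrices, Klawe and Kleitman~\cite{KK} give an $\Oh(n\alpha(n))$ algorithm, and Chan~\cite{Chan} obtains linear expected time in the Monge case.

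\paragraph{Ingredients of the constructions.}
The dual step in Theorem~\ref{thm:zeros} is a form of the exchange argument for bivariate distributions with fixed marginals; see Tchen~\cite{Tchen}. Our path systems are sets of coherent routes in the sense of Danilov, Karzanov, and Koshevoy~\cite{DKK}. Generating them by local noncrossing choices is familiar from triangulations of flow polytopes~\cite{MMS}. The integer instances use Gabai's theorem~\cite{Gabai} that the Hammersley points have nonnegative local discrepancy, with the proof by positive association due to Gnewuch, Kritzer, Owen, and Pan~\cite{GKOP}.

\paragraph{Envelope algorithms.}
The crossing oracle is a version of the closest zero property used for least-weight subsequences~\cite{HL,GG}. Our algorithm combines the queue method of those papers with concatenable envelopes~\cite{OvL} and a recursion over an offline update sequence, as in~\cite{Eppstein}. The conversion of rectangles into updates of row potentials is taken from~\cite{Chen}.

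\section{Preliminaries}\label{sec:prelim}

\paragraph{Mixed differences.}
All intervals of indices are integer intervals. An $a\times b$ array has \emph{entries} $(k,j)\in[0,a-1]\times[0,b-1]$ and \emph{cells} $(p,q)\in[0,a-2]\times[0,b-2]$. Its \emph{end entries} are $(0,0)$ and $(a-1,b-1)$. The mixed difference at a cell is
\[
\Delta C_{p,q}=C(p+1,q)+C(p,q+1)-C(p,q)-C(p+1,q+1),
\]
and $C$ is \emph{Monge} if all these numbers are nonnegative. On the triangular domain $0\le k<j\le n$, this is required wherever the four entries are defined. The rectangle
\[
Q_{p,q}(k,j)=\ind{k\le p}\ind{j>q}
\]
has a single nonzero mixed difference, equal to $1$ and located at $(p,q)$.

An \emph{inversion} is a pair of entries $(k,j),(k',j')$ with $k<k'$ and $j>j'$. Its \emph{box} is the set of cells $[k,k'-1]\times[j',j-1]$, and
\begin{equation}\label{eq:box}
\sum_{p=k}^{k'-1}\sum_{q=j'}^{j-1}\Delta C_{p,q}=C(k,j)+C(k',j')-C(k,j')-C(k',j).
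\end{equation}

\paragraph{The two problems.}
Let $C$ be given by~\eqref{eq:model}. The \emph{vector product} of $x\in\mathbb R^n$ with an $n\times n$ array $C$ has coordinates $\min_k\{x_k+C(k,j)\}$. The \emph{recurrence} on the triangular domain is
\[
D[0]=0,\qquad D[j]=\min_{0\le k<j}\{D[k]+C(k,j)\}\quad(1\le j\le n).
\]
In either problem, the \emph{witness} of column $j$ is the smallest minimizing $k$. The \emph{sign problem} asks whether some coordinate of the product is negative, or whether $D[n]<0$, respectively.

\paragraph{The model.}
Algorithms apply exact arithmetic and comparisons to real values at unit cost. Real values, including all oracle answers, affect indices and control flow only through comparisons. In particular, a real value cannot be rounded to an address.

Once the rectangles, the vector and the random choices are fixed, such an algorithm is a decision tree with two kinds of steps. A \emph{probe} reads a specified entry of $M$ and has one successor. A \emph{test} has two successors. We allow a test to be any predicate of the values probed so far, and we allow the answer to the sign problem to be any function of those values. Our lower bounds charge nothing for arithmetic.

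\paragraph{Embedding a rectangular array.}
Let $C$ be an $a\times b$ array of the form~\eqref{eq:model} that vanishes at its end entries, where $a+b\le n+1$. Put
\[
\rho(k)=\min\{k,a-1\},\qquad \gamma(j)=\min\{\max\{j,0\},b-1\}.
\]
We use $x=0$ and the costs $C(\rho(k),\gamma(j))$ for the vector product, and the costs $C(\rho(k),\gamma(j-a))$ for the recurrence. These substitutions preserve Monge arrays and rectangles. A probe to the new background is one probe to $M$.

In the recurrence, a block from cut $0$ to a cut below $a$ costs zero, as does a block from a cut at least $a$ to cut $n$. The cuts $0,k,a+j,n$, with repetitions omitted, therefore cost $C(k,j)$. It follows that both sign problems ask whether $C$ has a negative entry. If $C\ge0$ has exactly one zero in each column, the row of the zero in column $j$ is the witness of column $j$ in the product and of column $a+j$ in the recurrence.

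\begin{lemma}[Forced probes]\label{lem:forced}
Suppose in addition that $C\ge0$ and that all mixed differences of $M$ are at least $\eta>0$. On this input, an algorithm for either sign problem probes each zero of $C$ other than the end entries with probability at least $1/3$.
\end{lemma}

\begin{proof}
Lower $M$ by $\eta$ at the given zero. The background remains Monge, and the correct answer changes. The probabilities of answering ``negative'' on the two inputs thus differ by at least $1/3$. With the same random choices, the two executions agree unless the first one probes this entry.
\end{proof}

For $C(k,j)=(j-k)^2$ with $a=b=\lfloor n/2\rfloor$ and $\eta=1$, the lemma gives $\Omega(n)$ expected probes without rectangles. In the lower bounds below it therefore suffices to prove the term involving $r$, and we may assume that $r$ exceeds any fixed constant.

\section{Nonnegative arrays with prescribed zeros}

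\subsection{A characterization by inversions}

A set $P$ of cells \emph{pierces} a set $Z$ of entries if $P$ meets the box of every inversion in $Z$.

\begin{theorem}[Realizable zero sets]\label{thm:zeros}
A set $P$ pierces $Z$ if and only if there is an array $M$ with strictly positive mixed differences such that
\[
C=M-\sum_{(p,q)\in P}Q_{p,q}
\]
is nonnegative and vanishes exactly on $Z$.
\end{theorem}

\begin{proof}
If such an array exists, then $\Delta C>0$ outside $P$. For an inversion in $Z$ the right side of~\eqref{eq:box} is nonpositive, so its box meets $P$.

Conversely, suppose that $P$ pierces $Z$. It suffices to find $C\ge0$ that vanishes on $Z$ and satisfies $\Delta C>0$ outside $P$. Indeed, we can then add a small constant to the entries outside $Z$, scale so that $|\Delta C|<1$ everywhere, and put $M=C+\sum_PQ_{p,q}$.

We use Ville's theorem of the alternative: for a real matrix $A$, either $Ac>0$ for some $c\ge0$, or $A^{\mathsf T}\mu\le0$ for some nonzero $\mu\ge0$. Let $A$ map the entries outside $Z$ to the mixed differences outside $P$, with the entries in $Z$ fixed at zero. Suppose that the second alternative holds, and extend $\mu$ by zero to $\mathbb Z^2$. The coefficient of $C(k,j)$ in $\sum\mu(p,q)\Delta C_{p,q}$ is
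\[
\nu(k,j)=\mu(k-1,j)+\mu(k,j-1)-\mu(k,j)-\mu(k-1,j-1).
\]
Thus every entry with $\nu(k,j)>0$ lies in $Z$, and the support of $\mu$ avoids $P$.

Let $p$ be the smallest first coordinate in the support of $\mu$, and let $q$ be largest with $\mu(p,q)>0$. Then $\nu(p,q+1)=\mu(p,q)>0$, so $(p,q+1)\in Z$. Among the rectangles of the form $[p,p']\times[q',q]$ inside the support, choose a maximal one. By maximality, there are $p_0\in[p,p']$ and $q_0\in[q',q]$ with
\[
\mu(p_0,q'-1)=\mu(p'+1,q_0)=0.
\]
Telescoping gives
\[
\sum_{k=p_0+1}^{p'+1}\ \sum_{j=q'}^{q_0}\nu(k,j)=\mu(p_0,q_0)+\mu(p'+1,q'-1)>0.
\]
Hence $Z$ contains an entry $(k,j)$ with $p<k\le p'+1$ and $q'\le j\le q$. It forms an inversion with $(p,q+1)$. The box $[p,k-1]\times[j,q]$ of this inversion lies in the support of $\mu$ and so avoids $P$, a contradiction.
\end{proof}

\subsection{Interleaved butterflies}

Let $m=4^\ell$ with $\ell\ge3$. We define a network with layers $0,\ldots,\ell$, each having one node for every word in $\{0,1,2,3\}^\ell$. Divide the digits into the classes $\{0,1\}$ and $\{2,3\}$. A node in layer $t-1$ has an \emph{even child} and an \emph{odd child} in layer $t$, obtained by replacing its digit in position $t$ by the even or the odd member of the same class. The nodes of layer $t-1$ form $m/2$ pairs with the same children. We call each such pair a \emph{switch} of level $t$.

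Write $x,y\in[0,m-1]$ with opposite orders of significance,
\[
x=\sum_{t=1}^{\ell}x_t4^{\ell-t},\qquad y=\sum_{t=1}^{\ell}y_t4^{t-1}.
\]
If $x_t$ and $y_t$ have the same class for every $t$, there is a unique path from node $y$ of layer $0$ to node $x$ of layer $\ell$. We call it the \emph{route} $(x,y)$. Its node in layer $t$ is $(x_1,\ldots,x_t,y_{t+1},\ldots,y_\ell)$.

\begin{lemma}[Separation of disjoint routes]\label{lem:separation}
If the routes $(x,y)$ and $(x',y')$ have no common node, with $x<x'$ and $y>y'$, then $(x'-x)(y-y')>m/256$.
\end{lemma}

\begin{proof}
For $0\le t\le\ell$, consider the nonnegative integers
\[
X_t=\lfloor x'/4^{\ell-t}\rfloor-\lfloor x/4^{\ell-t}\rfloor,\qquad Y_t=\lfloor y/4^t\rfloor-\lfloor y'/4^t\rfloor.
\]
We have $X_0=Y_\ell=0$, and disjointness gives $X_t+Y_t\ge1$. The identities
\[
X_t=4X_{t-1}+x'_t-x_t,\qquad Y_{t-1}=4Y_t+y_t-y'_t
\]
show that $X_t$ is nondecreasing and $Y_t$ is nonincreasing. Since $|x_t-y_t|\le1$ and $|x'_t-y'_t|\le1$, their sum gives
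\[
X_t+Y_{t-1}-4(X_{t-1}+Y_t)\ge-2.
\]
If $(X_{t-1},Y_{t-1})=(X_t,Y_t)$, the left side would be $-3(X_t+Y_t)\le-3$. Hence $X_t-Y_t$ is strictly increasing.

Let $u$ be the largest index with $X_u\le1$ and $v$ the smallest index with $Y_v\le1$. For $v\le t\le u$ we have $X_t-Y_t\in\{-1,0,1\}$, so $u-v\le2$. If $u<\ell$, then $X_{u+1}\ge2$ gives $x'-x>4^{\ell-u-1}$, and this inequality is trivial for $u=\ell$. In the same way, $y-y'>4^{v-1}$. The product exceeds $4^{\ell-2-(u-v)}\ge m/256$.
\end{proof}

The next lemma is the standard net property of the Hammersley points.

\begin{lemma}[Meeting large rectangles]\label{lem:net}
Some set $P_0\subseteq[0,m-1]^2$ of size at most $2^{12}m$ meets every rectangle in $[0,m-1]^2$ with more than $m/256$ points.
\end{lemma}

\begin{proof}
Put $h=2\ell$, let $\rev$ reverse a word of $h+12$ bits, and take the points
\[
\bigl(\lfloor z/2^{12}\rfloor,\ \lfloor\rev(z)/2^{12}\rfloor\bigr),\qquad 0\le z<2^{h+12}.
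\]
An interval of $w$ integers contains an aligned dyadic interval of at least $w/4$ integers. The given rectangle therefore contains a product of aligned dyadic intervals of lengths $2^c$ and $2^d$ with $c+d\ge h-12$. Membership in this product prescribes the highest $h-c$ bits and the lowest $h-d$ bits of $z$. These positions are disjoint because $2h-c-d\le h+12$.
\end{proof}

\subsection{Two families of zero sets}

The following construction has parameters $(g,e)=(1,1)$ or $(g,e)=(\ell,0)$. It produces a set of entries of an $m\times gm$ array. Every node in layer $t$ will hold an increasing list of $w_t=g+et$ columns. Node $y$ of layer $0$ holds the columns $gy,\ldots,gy+g-1$.

Consider a switch $\sigma=\{u,u'\}$ of level $t$, where $u$ has an even digit in position $t$. Choose an integer $i_\sigma\in[1,w_t-1]$, and let the two nodes forward their columns as follows.
\begin{center}
\begin{tabular}{lll}
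\toprule
&To the even child&To the odd child\\
\midrule
From $u$&the first $i_\sigma$ columns&the last $w_t-i_\sigma$ columns\\
From $u'$&the first $w_t-i_\sigma$ columns&the last $i_\sigma$ columns\\
\bottomrule
\end{tabular}
\end{center}
At each of the two nodes, the forwarded parts are nonempty, cover the list, and overlap in exactly $e$ columns. The lists of $u$ and $u'$ are disjoint, since their columns start at nodes with different digits in position $t$. Each child thus receives $w_t$ distinct columns.

Let $Z$ consist of the entries $(x,j)$ for which node $x$ of layer $\ell$ holds column $j$. That column has travelled along the route $(x,\lfloor j/g\rfloor)$, which we call the route of the entry. Let $\mathcal F_{g,e}$ be the family of all sets $Z$ obtained in this way.

\begin{lemma}[Size and piercing]\label{lem:family}
Different choices of the integers $i_\sigma$ give different sets $Z$, so
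\[
|\mathcal F_{1,1}|=(\ell!)^{m/2},\qquad |\mathcal F_{\ell,0}|=(\ell-1)^{\ell m/2}.
\]
Every $Z$ contains both end entries, and every $Z\in\mathcal F_{\ell,0}$ has exactly one entry in each column. For each family, one set $P$ of at most $2^{12}m$ cells pierces all its members.
\end{lemma}

\begin{proof}
Every column in a list is forwarded until it reaches layer $\ell$. The list of a node therefore consists of the columns of those entries of $Z$ whose routes visit it. Thus $Z$ determines all lists and all choices. There are $m/2$ switches of level $t$, each with $w_t-1$ choices, which gives the two counts. The first column of the array is always sent to the even child, and the last column to the odd child, so both end entries belong to $Z$. For $e=0$, no column is ever duplicated.

Define
\[
P=\{(p,\,g(q+1)-1):(p,q)\in P_0,\ p,q\le m-2\}.
\]
Let $(x,j),(x',j')\in Z$ satisfy $x<x'$ and $j>j'$. Suppose that their routes meet, and let their last common node lie in layer $t<\ell$. Then $x$ and $x'$ agree in their first $t$ digits and differ in the next one. As $x<x'$, the common node sent $j$ to its even child and $j'$ to its odd child. These parts are a prefix and a suffix that overlap in at most one column, so $j\le j'$, a contradiction.

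The routes are therefore disjoint. In particular, $y=\lfloor j/g\rfloor$ exceeds $y'=\lfloor j'/g\rfloor$. By Lemmas~\ref{lem:separation} and~\ref{lem:net}, some $(p,q)\in P_0$ has $x\le p<x'$ and $y'\le q<y$. Then $j'\le g(q+1)-1<j$, so $P$ meets the box of the inversion.
\end{proof}

\section{Lower bounds for one recurrence or vector product}

\subsection{The sign of the optimum}

\begin{theorem}[Real weights]\label{thm:main}
Fix $\varepsilon>0$ and let $4\le r\le n^{2-\varepsilon}$. Every randomized algorithm that solves the sign problem for the recurrence or the vector product, with a Monge oracle, at most $r$ rectangles, and error probability at most $1/3$, makes
\[
\Omega(n+r\log r\log\log r)
\]
probes and tests in expectation on some input.
\end{theorem}

\begin{proof}
\textbf{The instances.}
Put $K=\lceil r/n\rceil$, and let $m=4^\ell$ be the largest power of four with $2^{13}K^2m\le r$. If $r\le n$, then $K=1$. Otherwise $r/K^2\ge n^2/(4r)\ge n^\varepsilon/4$. For large $r$ we thus have
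\[
\ell=\Omega(\log r),\qquad K^2m=\Theta(r),\qquad 2Km\le n.
\]
Divide a $Km\times Km$ array into $K^2$ tiles of size $m\times m$. In each tile choose an independent uniform member of $\mathcal F_{1,1}$, and let $Z$ be their union. The integers $i_\sigma$ are then independent, and $i_\sigma$ is uniform in $[1,t]$ for a switch of level $t$. The Shannon entropy of $Z$ is
\[
H(Z)=\tfrac12K^2m\log(\ell!).
\]

Let $P$ contain the piercing set of Lemma~\ref{lem:family} in every tile, together with the at most $2K^2m$ cells whose four entries do not lie in one tile. The box of an inversion between different tiles contains such a cell. Hence $P$ pierces every possible $Z$, and $|P|\le r$. For each $Z$, fix an array $C_Z$ from Theorem~\ref{thm:zeros} and embed it as in Section~\ref{sec:prelim}. All these instances have the same rectangles.

\textbf{Information obtained by the algorithm.}
Suppose that the algorithm has expected cost at most $T$ on every input. Run it four times independently on $C_Z$, and let $R$ denote all its random choices. Let $U\subseteq Z$ consist of the two end entries and all zeros probed in these runs. By Lemma~\ref{lem:forced}, for every fixed $Z$, each of its entries is missing from $U$ with probability at most $(2/3)^4<1/4$.

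Record one bit for each step: the outcome of a test, or whether $C_Z$ vanishes at a probed entry. For fixed $R$, the possible records form a prefix-free code. A record determines the four paths through the decision trees and the set $U$. Since $R$ is independent of $Z$, the mutual information satisfies
\begin{equation}\label{eq:info}
I(Z;U)\le I(Z;U\mid R)\le H(U\mid R)\le4T.
\end{equation}

\textbf{Information contained in the probed zeros.}
Consider a switch $\sigma=\{u,u'\}$ of level $t$ in some tile. Call it \emph{exposed} if $U$ has two entries in one column of this tile whose routes leave $u$ through different children. This event is determined by $U$. The set $Z$ always has two such entries, because $u$ sends its $i_\sigma$th column to both children. Hence $\sigma$ is exposed with probability at least $1/2$.

If $\sigma$ is exposed, then $U$ identifies the only column that $u$ sends to both children. The choices at lower levels determine the list of $u$, and $i_\sigma$ is the rank of that column in the list. Conditioned on $U$ and the choices at lower levels, $i_\sigma$ therefore has entropy at most $\frac12\log t$. The chain rule, applied in order of level, gives $H(Z\mid U)\le H(Z)/2$. Together with~\eqref{eq:info}, this yields
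\[
T\ge\frac{H(Z)}8=\frac{K^2m\log(\ell!)}{16}=\Omega(r\log r\log\log r).\qedhere
\]
\end{proof}

\subsection{Witnesses with stronger oracles}

If the witnesses are required and $r$ is slightly smaller than $n$, the bound does not depend on which real-valued oracles are available.

\begin{theorem}[Witnesses]\label{thm:witness}
Let $r\ge4$ and $r\log r\le n$. Suppose that an algorithm outputs all witnesses of the recurrence or the vector product with probability at least $2/3$ whenever there are at most $r$ rectangles. Suppose also that these output indices are determined by its random choices and the outcomes of binary tests, each of which may be any predicate of the entire input. Then its expected time, including output, is $\Omega(n+r\log r\log\log r)$ on some input.
\end{theorem}

\begin{proof}
Writing the output takes $\Omega(n)$ time. For large $r$, let $m=4^\ell$ be largest with $2^{12}m\le r$, so that $m+\ell m\le r\log r\le n$. Choose $Z$ uniformly from $\mathcal F_{\ell,0}$, realize it by Lemma~\ref{lem:family} and Theorem~\ref{thm:zeros}, and embed the resulting array. It has one zero in each column, so the correct witnesses determine $Z$.

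By Fano's inequality, the mutual information between $Z$ and the output indices is at least
\[
\tfrac23\log|\mathcal F_{\ell,0}|-1=\tfrac13\ell m\log(\ell-1)-1.
\]
As in~\eqref{eq:info}, it is at most the expected number of tests.
\end{proof}

\subsection{Integer weights and convex penalties}

Theorem~\ref{thm:zeros} does not provide polynomially bounded integer weights. For those we use an explicit array. Let $m=2^h\ge4$, let $\rev$ now reverse $h$ bits, and for $0\le k,j\le m$ define
\begin{equation}\label{eq:G}
G(k,j)=m\,\bigl|\{0\le z<k:\rev(z)<j\}\bigr|-kj=(m-k)j-m\sum_{z=0}^{m-1}Q_{z,\rev(z)}(k,j).
\end{equation}

\begin{lemma}[The Hammersley array]\label{lem:hammersley}
The array $G$ is nonnegative. It vanishes at its end entries and at $hm/2$ or more other entries.
\end{lemma}

\begin{proof}
For uniform $z\in[0,m-1]$, the quantity $G(k,j)/m^2$ is the covariance of the events $z<k$ and $\rev(z)<j$. Both events are decreasing in the bits of $z$. Harris's inequality~\cite{Harris} states that two decreasing events of independent bits have nonnegative covariance, so $G\ge0$; compare~\cite{Gabai,GKOP}. Clearly $G(0,0)=G(m,m)=0$.

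For $0\le c<h$, let $k$ be an odd multiple of $2^c$ and let $j$ be a positive multiple of $2^{h-c}$. The first event then depends only on the highest $h-c$ bits of $z$, and the second only on the lowest $c$ bits. Thus $G(k,j)=0$. Each $c$ gives $2^{h-c-1}2^c=m/2$ entries with $0<k<m$, and different values of $c$ give different rows.
\end{proof}

\begin{theorem}[Integer weights]\label{thm:integer}
For $4\le r\le n$, either sign problem with at most $r$ rectangles needs $\Omega(n+r\log r)$ expected probes at error probability $1/3$, whatever other operations are allowed. This holds for polynomially bounded integer costs with at most one negative mixed difference in each row gap and each column gap.
\end{theorem}

\begin{proof}
Let $m$ be the largest power of two with $4m\le r$. The background $(m-k)j$ in~\eqref{eq:G} has all mixed differences equal to $1$. Lemma~\ref{lem:forced} with $\eta=1$ and Lemma~\ref{lem:hammersley} give at least $hm/6$ expected probes. The proof of Lemma~\ref{lem:forced} places no restriction on the computation between probes. In $G$, and in each array obtained by lowering one entry by $1$, the negative differences occur exactly at the cells $(z,\rev(z))$. The embedding adds only zero differences.
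\end{proof}

In the partition problem of~\cite{Chen}, vertices have nonnegative masses with prefix sums $S_j$, and a block $(k,j]$ costs $\phi(S_j-S_k)$ minus the total weight of its internal edges. The penalty $\phi$ is convex and is given by an oracle.

\begin{corollary}[Convex penalties with edge rewards]\label{cor:convex}
Computing the optimal cost in this problem with error probability at most $1/3$ needs $\Omega(n\log n)$ expected evaluations of $\phi$. This holds for a fixed $n$-vertex graph of maximum degree three with polynomially bounded nonnegative integer masses and edge weights.
\end{corollary}

\begin{proof}
Take a large power of two $m=\Theta(n)$ with $2m+3\le n$, and order the vertices as
\[
c_1,\ a_0,\ldots,a_{m-1},\ c_2,\ b_0,\ldots,b_{m-1},\ c_3,
\]
followed by isolated vertices of mass zero. The $a_i$ have mass $1$, the $b_i$ have mass $m+1$, and the $c_i$ have mass $W=m^3$. Number the gaps between $c_1$ and $c_2$ by $k\in[0,m]$ and those between $c_2$ and $c_3$ by $j\in[0,m]$. Put $f(k)=k^2+(m-k)^2$. Join the two vertices next to gap $k$ by an edge of weight $W^2-f(k)$, and those next to gap $j$ by an edge of weight $W^2-(m+1)^2f(j)$. These edges form a path. Also join $a_z$ to $b_{\rev(z)}$ with weight $2m(m+1)$. Let $\phi$ interpolate $x^2$ linearly between consecutive integers.

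Add the total weight of the path to the objective, so that each cut pays for its path edge. The isolated vertices affect no cost and can be ignored. Cutting at $k$ and $j$ gives the block masses
\[
W+k,\qquad W+m-k+(m+1)j,\qquad W+(m+1)(m-j).
\]
Their squares sum to $3W^2+2Wm(m+2)+f(k)+(m+1)^2f(j)+2(m+1)(m-k)j$. The edge from $a_z$ to $b_{\rev(z)}$ is internal exactly when $Q_{z,\rev(z)}(k,j)=1$. By~\eqref{eq:G}, the partition costs
\[
5W^2+2Wm(m+2)+2(m+1)G(k,j).
\]
Any other partition makes no cut, or makes a cut while keeping two of the $c_i$ together, or separates the $c_i$ using at least three cuts. In each case it costs at least $6W^2-\Oh(m^4)$. For large $m$, every zero of $G$ therefore gives an optimal partition.

The middle masses are distinct integers for distinct pairs $(k,j)$. Lower the interpolated value by $1$ at the middle mass of one zero. This preserves convexity and strictly decreases the optimum. As in Lemma~\ref{lem:forced}, the algorithm must evaluate $\phi$ at distance less than $1$ from that mass with probability at least $1/3$. One evaluation serves at most two masses, so at least $hm/12$ evaluations are needed in expectation.
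\end{proof}

\section{Recurrences with a crossing oracle}

Suppose that the columns have given nondecreasing keys $\kappa_j$. For rows $k<k'$ and a real number $\delta$, a \emph{crossing oracle} returns a threshold $\theta\in\mathbb R\cup\{\pm\infty\}$ such that
\[
M(k,j)-M(k',j)>\delta\quad\Longleftrightarrow\quad\kappa_j>\theta
\]
for all columns where both entries are defined. Let $T_\times\ge1$ be its running time. The difference on the left is nondecreasing in $j$, so binary search with $\kappa_j=j$ always gives $T_\times=\Oh(\log n)$.

\begin{theorem}[Algorithm with a crossing oracle]\label{thm:alg}
Given a constant-time Monge oracle, a crossing oracle, and at most $r$ rectangles with $r\ge4$, all values and witnesses of the recurrence or the vector product can be computed deterministically in time
\[
\Oh\bigl((n+r\log r)T_\times+r\log r\log\log r\bigr).
\]
\end{theorem}

\subsection{Chains of rows}

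Give each row a potential $v_k$, so that its cost at column $j$ is $v_k+M(k,j)$. Write $\theta(k,k')$ for the threshold with $\delta=v_{k'}-v_k$. Row $k'$ is strictly cheaper than row $k$ exactly at the columns whose keys exceed this threshold.

A \emph{chain} is an increasing sequence of rows whose consecutive thresholds strictly increase. Its \emph{leader} at a key $\kappa$ is the first row whose threshold with its successor is at least $\kappa$, or the last row if there is none. At a column with key $\kappa$, the costs strictly decrease up to the leader and weakly increase after it. The leader is therefore the smallest minimizer in the chain. We use three operations.
\begin{enumerate}
\item A \emph{shift} adds a constant to all potentials and keeps the thresholds.
\item A \emph{split} at $\kappa$ returns the prefix ending at the leader and the suffix starting with a copy of the leader. The prefix contains the leaders at all keys at most $\kappa$, and the suffix those at all keys at least $\kappa$.
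\item A \emph{join} concatenates two chains, where all rows of the first precede those of the second. While three consecutive rows satisfy $\theta(k,k')\ge\theta(k',k'')$, it deletes $k'$. At every column where the three rows are defined, $k'$ is either no cheaper than $k$ or more expensive than $k''$. Hence no smallest minimizer is lost.
\end{enumerate}

We store a chain as a doubly linked list together with a balanced search tree that supports splitting and concatenation. The first row stores its potential, each other row stores the difference from its predecessor, and the tree maintains subtree sums. A shift or split of a chain of length $d$ takes $\Oh(\log(2+d))$ time. A join deletes a suffix of its first chain and a prefix of its second, which we find by walking along the lists from the junction. For total length $d$, it takes $\Oh(T_\times+\log(2+d))$ time plus $\Oh(T_\times)$ per deleted row.

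\subsection{Recursion over the updates}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first treat the recurrence. Replace each rectangle by at most four \emph{events}, each of which adds a weight to a prefix of the rows from a given column onward. Cut $[0,n]$ before every event column and after every prefix endpoint. This gives $\Oh(r)$ \emph{segments}. List the segments in order, placing before each one the events at its first column. Build a balanced binary tree over this sequence of $\Oh(r)$ items, and write $|u|$ for the number of items below a node $u$.

The \emph{columns of $u$} are those in its segments. A row is \emph{old} at $u$ if its segment precedes the items of $u$. Its potential at $u$ is $D[k]$ plus the weights of the events preceding $u$ that cover it. The prefix endpoints of the events in $u$ divide the rows into at most $|u|+1$ \emph{groups}. Each of these events acts equally on all rows in a group.

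The recursive call at $u$ receives $\Oh(|u|)$ chains of old rows with their potentials at $u$. The chains occupy disjoint row ranges, are given in order, and each lies within one group. We maintain the following invariant: for every column $j$ of $u$, the smallest old row minimizing $D[k]+C(k,j)$, if there is one, occurs in these chains. The root has no old rows. Every call begins by joining the chains within each group, which preserves the invariant.

\textbf{Internal nodes.}
Let $u_0,u_1$ be the children of $u$. Split every chain at a key that is at least all column keys of $u_0$ and at most all column keys of $u_1$. Recurse on $u_0$ with the prefixes. Then recurse on $u_1$ with the suffixes, followed by one chain for each segment of $u_0$. The latter chains are reserved at the leaves, as described next. Before the second call, shift all its chains to their potentials at $u_1$. Each child receives at most $2|u|+1$ chains. Every segment and every group of $u$ lies within one group of each child.

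\textbf{Leaves.}
Nothing further is done at an event. At a segment $B$, there is at most one chain of old rows, and its potentials include all corrections for the columns of $B$. A simultaneous scan of this chain and the column keys finds the best old row for every column of $B$.

The rows of $B$ have a common correction on its columns. We keep a second chain for these rows, with potentials $D[k]$, using only a linked list. At column $j$, remove the rows preceding its leader; each is more expensive than its successor at this and all later columns. Compare the leader, with the common correction added, to the best old row, and prefer the old row in a tie. This gives $D[j]$ and its witness. Then append row $j$ using the deletion rule of a join. For $j=0$ we only append the row, with $D[0]=0$.

At the end, the second chain contains the smallest minimizer in $B$ for every later column. Build its search tree in linear time. The right siblings along the path from $B$ to the root partition the later items, in order. For each such sibling, split the remaining chain at a key separating its columns from all later columns, and reserve the prefix for that sibling. This establishes the invariant for the rows of $B$ when they first become old.

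\textbf{Shifts.}
Merge sort orders the events of every node by prefix endpoint in $\Oh(r\log r)$ total time. For every segment in $u$, we pass down the total weight with which the events preceding $u$ cover it. One scan of the events of $u_0$ gives their total weight on each group and each segment of $u$. All shifts, the values passed to the children, and the corrections at the leaves are thus obtained in $\Oh(|u|)$ time per node.

\textbf{Running time.}
There are $\Oh(r\log r)$ shifts, splits and joins on search trees. A split creates one row copy, so the total number of copies is $N=\Oh(n+r\log r)$. Each copy is deleted at most once or is scanned as an old row at one leaf. All list operations and crossing queries therefore take $\Oh(NT_\times)$ time.

It remains to count the search tree operations. The calls at one depth receive $\Oh(r)$ chains of total length at most $N$. Perform the joins in rounds, pairing adjacent chains within each group. Round $i$ makes $\Oh(r/2^i)$ joins on disjoint pairs of chains. By concavity of the logarithm, the cost at this depth is
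\[
\Oh\Bigl(\sum_{i\ge1}\frac r{2^i}\log\Bigl(2+\frac{2^iN}r\Bigr)\Bigr)=\Oh\bigl(r\log(2+N/r)\bigr).
\]
The same bound holds for the shifts and splits at this depth, and for the splits that reserve chains for it. Finally,
\[
\log(2+N/r)=\Oh\Bigl(\log\log r+\frac n{r\log r}\Bigr),
\]
so the sum over the $\Oh(\log r)$ depths is $\Oh(n+r\log r\log\log r)$.

For a vector product, all rows are old at the root and have potentials $x_k$. We turn each group into a chain by successive appends in $\Oh(nT_\times)$ total time. The same recursion then applies without the second chain at the leaves and without reserved chains.
\end{proof}

\begin{corollary}[Quadratic penalties]\label{cor:quadratic}
For an ordered graph with $n$ vertices and at most $r$ edges, where $r\ge4$, an optimal contiguous partition with a given convex quadratic penalty and internal edge rewards can be computed with $\Oh(n+r\log r\log\log r)$ arithmetic operations and comparisons. This includes ordered graph modularity.
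\end{corollary}

\begin{proof}
As in~\cite{Chen}, the background $\phi(S_j-S_k)$ is Monge, an edge $\{u,v\}$ with $u<v$ gives the rectangle $[0,u-1]\times[v,n]$, and modularity has this form with $\phi(x)=x^2$. The difference of two rows is a nondecreasing affine function of $S_j$. With keys $\kappa_j=S_j$, a threshold is therefore found in constant time. The witnesses from Theorem~\ref{thm:alg} give the partition.
\end{proof}

\section{Conclusions and open problems}

For real weights handled by arithmetic and comparisons, $n$ rectangles raise the cost of a Monge recurrence from $\Theta(n)$ to $\Omega(n\log n\log\log n)$. With a constant-time crossing oracle and $r\log r\le n$, the cost of computing all witnesses in this model is $\Theta(n+r\log r\log\log r)$. Three questions remain.
\begin{enumerate}
\item \textbf{Entry oracles.} Without a crossing oracle, our bounds at $r=n$ are $\Omega(n\log n\log\log n)$ and $\Oh(n\log^2n)$. Can the lower bound be attained?
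\item \textbf{Word-sized weights.} The factor $\log\log r$ comes from counting binary tests. Is it also necessary for polynomially bounded integers on the word RAM, or when only probes are counted?
\item \textbf{Explicit backgrounds.} Our lower bounds vary the oracle. They do not apply to a fixed quadratic penalty, and they do not give a bound per row for the product of two explicit matrices. Can Corollary~\ref{cor:quadratic} be improved?
\end{enumerate}

\end{document}
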